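# Belief-dependent Rewards as Values of Discounted POMDPs: A Threshold at Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\rho$POMDP rewards the agent through a convex function of its belief. Piecewise linear rewards can be replaced by state-dependent ones, whereas curved rewards are usually approximated. We ask which functions of the belief are *exactly* optimal value functions of finite discounted POMDPs, when the data are rational and auxiliary states are allowed. The answer is governed by parallel time. Every such function is convex and Lipschitz, and $k$ bits of it can be computed by uniform Boolean formulas of depth $O(k)$. Conversely, every convex Lipschitz function for which depth $k/100$ suffices for large $k$ is such a value function. For rational models, and at the price of a larger discount factor, it follows that (1) rewards meeting this sufficient condition can be eliminated with no error, and (2) for a given initial belief, so can the negative entropy, in polynomial time and with a linear number of states.

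## 1 Introduction

Most planning algorithms for Partially Observable Markov Decision Processes (POMDPs) rest on the shape of the optimal value function. Over a finite horizon it is piecewise linear and convex (PWLC) [2]. Over a discounted infinite horizon it is a uniform limit of such functions [3]. These facts leave open which convex functions actually occur.

This question matters for *active sensing*. Araya-López, Buffet, Thomas and Charpillet [1] introduced $\rho$POMDPs to express objectives such as keeping the entropy of the belief low. They anticipated the objection that information is only ever a means, so that an ordinary POMDP should suffice. The objection holds for a reward $\rho$ if some finite follow-up task makes each belief $b$ worth exactly $\rho(b)$. For a PWLC reward, a single guess is such a task [4, 5]. For the curved rewards proposed in [1], finitely many guesses only give an approximation.

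A discounted task can take infinitely many decisions, but it has little time to use them: its first $O(k)$ steps determine $k$ bits of its value. We show that this limitation is, up to a constant factor, the only one besides convexity and Lipschitz continuity. Computability in parallel time $O(k)$ is necessary, and parallel time $k/100$ is sufficient. We do not close the constant-factor gap. It does not affect rewards built from arithmetic operations, roots and logarithms in the usual way, whose parallel time is polylogarithmic.

Section 2 fixes the models. Section 3 defines realizable rewards, states the threshold theorem and draws its consequences. Section 4 constructs the POMDPs and then treats the negative entropy, which is not Lipschitz. The longer proofs are in the Appendix.

## 2 POMDPs and Parallel Time

### 2.1 Model Description

A POMDP has finite sets $\mathcal S,\mathcal A,\Omega$ of states, actions and observations, transition and observation functions $T$ and $O$, a reward $r(s,a)$ and a discount factor $\gamma\in(0,1)$. **All these data are rational throughout the paper.** As in [1], the agent sees its observations but not its rewards.

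We write $n=|\mathcal S|$, $\Delta$ for the belief simplex, and $P^{a,o}(s,s')=T(s,a,s')O(s',a,o)$. In constructions we may specify any joint law for the next state and the observation, since storing the observation in the state restores this form.

A $\rho$POMDP replaces $r$ with a bounded function $\rho(b,a)$. Its optimal value function is the unique bounded solution of

$$V(b)=\max_a Q(b,a),\qquad Q(b,a)=\rho(b,a)+\gamma\sum_o \Pr(o|a,b)\,V(b^{a,o}),\tag{1}$$

where $b^{a,o}$ is the updated belief. POMDPs are the case $\rho(b,a)=b\cdot r^a$, with $r^a(s)=r(s,a)$. The value of a policy $\pi$ is denoted $J^\pi(b)$.

### 2.2 Measuring Parallel Time

We use multi-tape alternating Turing machines with random access to the input [8, 9].

- The machine starts with the input length written in binary on a tape.
- Each step is an existential or a universal choice between two instructions, which may coincide.
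- A path ends by accepting, by rejecting, or by *asserting* that position $j$ of the input holds a given letter. Here $j$ is the binary numeral, without leading zeros, that starts under a designated head. An asserting path accepts if the assertion is true.

The time is the length of the longest path. For each input length, the computation tree is a Boolean formula of fan-in two whose depth is this time. We use two standard facts.

**(P1)** If a function with outputs of polynomial length is computable in polylogarithmic space, each letter of its output can be decided in polylogarithmic alternating time [8, 9]. Such functions are closed under composition. They include comparison, division, and iterated sums and products of integers [10]. A balanced product tree gives iterated products of fixed-size matrices. They also include $k$-bit approximations of logarithms and of roots of fixed order: after scaling by a power of two, $O(k)$ terms of a power series suffice.

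**(P2)** Alternating times add under composition, up to a polylogarithmic overhead. Each assertion about an intermediate bit is replaced by a run of the machine for that bit, or of its dual, which decides the complement.

A function $f:\Delta\to\mathbb R$ has **depth** $\tau(k)$ if there are integers $F(k,b)$ with

$$|F(k,b)-2^kf(b)|\le1\qquad\text{for all } b\in\Delta\cap2^{-k}\mathbb Z^{\mathcal S},$$

whose sign and $j$-th bit one alternating machine decides in time $\tau(k)$. Its input is $(b,j)$, in a fixed-width format of length linear in $k$. Asymptotic notation refers to a fixed $f$, and hence to a fixed $n$.

## 3 Realizable Rewards

### 3.1 Introducing Realizability

We call $f:\Delta\to\mathbb R$ **realizable** if some finite discounted POMDP, whose state space contains $\mathcal S$, has optimal value $f(b)$ at every belief $b$ supported on $\mathcal S$.

Realizability is preserved by positive rational scaling and by adding a rational constant. It also does not depend on the discount factor. To lower $\gamma$ to $\gamma^m$, group $m$ steps into one and use policy trees as actions. To raise $\gamma$ to $\gamma'$, move to a zero-reward sink with probability $1-\gamma/\gamma'$ at each step.

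Realizable rewards can be eliminated from any model, using the classical reading of discounting as random termination.

**Proposition 3.1.** *Consider a $\rho$POMDP in which each $\rho(\cdot,a)$ is realizable, and a rational $\gamma'\in(\gamma,1)$. There is a finite POMDP with discount $\gamma'$ that follows the original dynamics until an announced interruption, and has the same optimal action values $Q(b,a)$ for all $b\in\Delta$ and $a\in\mathcal A$.*

*Proof.* Playing $a$ in $s\in\mathcal S$ pays nothing. With probability $\gamma/\gamma'$, the original transition and observation occur. Otherwise the interruption is announced, and the process enters state $s$ of a separate POMDP realizing $\rho(\cdot,a)/(\gamma'-\gamma)$ with discount $\gamma'$. In each phase, actions belonging to another phase act as a fixed default action.

The interruption contributes $\gamma'(1-\gamma/\gamma')\rho(b,a)/(\gamma'-\gamma)=\rho(b,a)$. The Bellman equation on $\Delta$ is therefore Eq. 1. ∎

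Conversely, a $\rho$POMDP with reward $\rho(b)$, a motionless state and a single observation has value $\rho/(1-\gamma)$. A reward $\rho(b)$ can thus be eliminated from all models, in the sense of Proposition 3.1, exactly when it is realizable.

### 3.2 Threshold Property

Our main result locates the realizable functions up to a constant factor in depth.

**Theorem 3.2.** *Let $f:\Delta\to\mathbb R$.*

*(i) If $f$ is realizable, then it is convex and Lipschitz and has depth $O(k)$. [Proof in Appendix A]*

*(ii) If $f$ is convex and Lipschitz and has depth at most $k/100$ for all large $k$, then it is realizable. [Proof in Sec. 4.2]*

Part (i) requires more than truncating the horizon. Truncation gives $O(k)$ layers of arithmetic on $O(k)$-bit numbers, hence depth $O(k\log k)$. We remove the logarithm by letting all layers work together from the most significant digit down, as in on-line arithmetic [12].

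By (P1), part (ii) covers the usual Lipschitz information measures.

**Corollary 3.3.** *A convex Lipschitz function is realizable if $k$ bits of it can be computed in space polylogarithmic in $k$. This includes the distance $\|b-c\|_m$ from the simplex center $c$, for every integer $m\ge1$, and every polynomial with rational coefficients that is convex on $\Delta$.*

### 3.3 Sharpness

For digit sequences, a change of base absorbs the constant factor and gives an exact characterization. In particular, discounted POMDPs attain the full power of linear alternating time.

**Corollary 3.4.** *For a sequence of bits $(d_t)_{t\ge1}$, let $v_m=\sum_t d_t2^{-mt}$. The following are equivalent:*

*(a) for some integer $m\ge2$, $v_m$ is the optimal value of a state of a finite discounted POMDP;*

*(b) this holds for all large $m$;*

*(c) $d_t$ can be decided from the input $1^t$ in alternating time $O(t)$.*

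*Proof.* Apply Theorem 3.2 with $n=1$. Under (a), the fractional part of $2^{mt}v_m$ is at most $1/3$. So $d_t$ is the parity of the integer nearest to $F(mt+3)/8$, which gives (c). Under (c), with time $Ct$, the constant $v_m$ has depth $Ck/m+\operatorname{polylog}k$, which gives (b). Finally, (b) implies (a). ∎

The theorem also shows that settling the case of polynomial-time rewards would separate complexity classes. If $\mathsf P=\mathsf{NC}$, every convex Lipschitz function computable in time polynomial in $k$ is realizable, by Corollary 3.3. If $\mathsf P=\mathsf{PSPACE}$, some such function is not. Indeed, diagonalization gives a sequence $(d_t)$ decidable in polynomial but not linear space, hence not in linear alternating time [8], and the constant $v_2$ is then a counterexample.

## 4 Realizing General Reward Functions

The agent will dictate an $\alpha$-vector digit by digit, and will be paid its coordinate at the hidden state. At a random time it is stopped and must prove that the vector dictated so far lies below $f$. A lie that begins at digit $t$ in base $B$ gains about $B^{-t}$. The essential point is that the expected penalty decays at an exponential rate *independent of $B$*, so that a large base makes lying unprofitable.

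We proceed in three steps. Lemma 4.1 provides short certificates for $\alpha$-vectors. Lemma 4.2 checks them with fixed matrices. Lemma 4.3 turns the matrices into a POMDP.

### 4.1 Certifying and Checking $\alpha$-vectors

Let $f$ satisfy the hypotheses of Theorem 3.2(ii). Define the *excess* of a vector by

$$e(\alpha)=\max_{b\in\Delta}\,[\alpha\cdot b-f(b)].$$

Since $f$ is convex and Lipschitz, it has uniformly bounded supporting vectors at interior beliefs, and by taking limits at all beliefs. Replace $f$ with $(f+2^c)/2^{c+1}$ for a large integer $c$. We may then assume that

$$\text{each } b\in\Delta \text{ has some }\alpha\in[0,1]^{\mathcal S}\text{ with }\alpha\cdot b=f(b)\text{ and }e(\alpha)=0.\tag{2}$$

In particular $f\ge0$. By (P1) and (P2), the depth is now at most $k/90$ for large $k$.

Set $B=2^{28}$ and $X=\{0,\dots,B-1\}^{\mathcal S}$. A finite or infinite word $x$ over $X$ denotes the vector $\alpha(x)=\sum_jx_jB^{-j}$.

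**Lemma 4.1.** *There are a finite alphabet $Z$ and a relation $R\subseteq\bigcup_tX^t\times Z^t$, decidable in alternating time less than $t$ for large $t$, with the following properties. Call $x\in X^t$ certified if $(x,z)\in R$ for some $z$. If $e(\alpha(x))\le0$, then $x$ is certified. If $x$ is certified, then $e(\alpha(x))\le B^{-t}$. [Proof in Appendix B]*

Consider now a game in which, at every step, the agent picks an action from a finite set $A$ and then sees a fair coin. Histories are words over $\Sigma=A\times\{0,1\}$. An *opening* is a history whose coins are $0\cdots01$.

A *rational series* is a function $g(w)=uM_{w_1}\cdots M_{w_m}v$ of the word $w$, for fixed rational vectors $u,v$ and matrices $M_\sigma$. Rational series are closed under rational linear combinations and pointwise products, by direct sums and tensor products. They include indicators of regular languages, and $c^{|w|}$ for rational $c$.

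**Lemma 4.2.** *There are a finite set $A\supset X$, some of whose elements outside $X$ are called closing actions, and a rational series $p:\Sigma^*\to\{0,1,2,\dots\}$ with $p(w)=O(4^{|w|})$, such that the following hold for every opening of length $t$.*

*(a) If $w$ extends the opening and $p(w)=0$, then $|w|=7t$ and the last action of $w$ is its only closing action.*

*(b) If the actions of the opening form a certified word, the agent can ensure $p=0$ at step $7t$, whatever the coins.*

*(c) Otherwise, against any deterministic policy, some sequence of $6t$ further coins gives $p\ge1$ at step $7t$.*

*[Proof in Appendix C]*

**Lemma 4.3.** *Let $g_s$, $s\in\mathcal S$, be rational series with $|g_s(w)|=O(2^{-|w|})$. Writing $w_{\le m}$ for the history after $m$ steps, the function*

$$b\mapsto\sup_\pi\sum_sb(s)\,E_\pi\Big[\sum_{m\ge1}g_s(w_{\le m})\Big]\tag{3}$$

*is realizable. [Proof in Appendix D]*

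### 4.2 Exact Realization

We now prove Theorem 3.2(ii). Let $g_s(w)$ be the sum of three payments.

1. **Digits.** If $|w|=t\ge1$ and the first $t-1$ coins are $0$, pay $2^{t-1}B^{-t}x_t(s)$, where $x_t$ is the last action. An action outside $X$ counts as the zero vector.
2. **Deposit.** If $w$ is an opening of length $t$, pay $-2B\cdot8^{-7t}$.
3. **Refund.** If $w$ ends with the first closing action after its opening, pay $2B\cdot8^{-|w|}(1-p(w))$.

Each payment is a rational series of size $O(2^{-|w|})$. By Lemma 4.3, it suffices to show that Eq. 3 equals $f(b)$. We may restrict attention to deterministic policies.

Along the all-zero coin sequence, such a policy produces an infinite digit word $x$. Let $\alpha=\alpha(x)\in[0,1]^{\mathcal S}$. Digit $t$ is paid with probability $2^{-(t-1)}$, so the digits earn $\alpha\cdot b$ in expectation.

By Lemma 4.2(a), the refund is either exactly the amount of the deposit or nonpositive. Hence these two payments never have a positive total.

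*Lower bound.* Choose $\alpha$ as in Eq. 2. Its truncations are coordinatewise at most $\alpha$, so they are all certified. By Lemma 4.2(b) the agent always recovers its deposit, and it earns $f(b)$.

*Upper bound.* If $e(\alpha)\le0$, the policy earns at most $\alpha\cdot b\le f(b)$. Otherwise let $t\ge1$ be the least integer with $2B^{-t}<e(\alpha)$. By minimality, and because $e(\alpha)\le1$, we have $e(\alpha)\le2B^{1-t}$.

Truncating $\alpha$ to $t$ digits lowers each coordinate by at most $B^{-t}$. The truncation therefore has excess above $B^{-t}$ and is not certified. By Lemma 4.2(a) and (c), the deposit is lost on some coin sequence of length $7t$. The policy earns at most

$$\begin{aligned}
\alpha\cdot b-2^{-7t}\cdot2B\cdot8^{-7t}&=\alpha\cdot b-2B^{1-t}&&(\text{since }B=16^7)\\
&\le\alpha\cdot b-e(\alpha)&&(\text{by the choice of }t)\\
&\le f(b).&&(\text{by definition of }e)\qquad∎
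\end{aligned}$$

### 4.3 Negative Entropy

The negative entropy is not Lipschitz, so it is not realizable on the whole simplex. From a given initial belief, however, the slopes that matter at time $t$ are only $O(t)$. A larger discount factor can pay for this growth. Moreover, one fixed realizable function serves all models.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Consider a $\rho$POMDP with a rational initial belief $b_0$ and reward*

$$\rho(b,a)=b\cdot r^a+\lambda\sum_sb(s)\ln b(s),$$

*where $r$ and $\lambda>0$ are rational. Let $\gamma'$ be rational with $\max(\gamma,1/2)<\gamma'<1$. One can build in polynomial time a POMDP with discount $\gamma'$, at most $8n+C$ states, $|\mathcal A|+C$ actions and $|\Omega|+n+C$ observations, which follows the original dynamics until an announced interruption. For every policy $\pi$ of the $\rho$POMDP, the best value among the policies that follow $\pi$ until the interruption is exactly $J^\pi(b_0)$. [Proof in Appendix E]*

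Every policy of the new POMDP follows some $\pi$ until the interruption. The two optimal values are therefore equal, and an $\varepsilon$-optimal policy of the POMDP gives an $\varepsilon$-optimal policy of the $\rho$POMDP for every $\varepsilon\ge0$. The model does not depend on $\varepsilon$.

## 5 Conclusions

We have determined, up to a constant factor in depth, which functions of the belief are values of finite discounted POMDPs with rational data. Both information measures proposed in [1] can be replaced by state-dependent rewards with no error, provided that the discount factor is raised and, for the entropy, that the initial belief is given.

The closest earlier work concerns prediction actions. Spaan et al. [4] introduced them, and Satsangi et al. [5] proved them equivalent to PWLC belief rewards. For curved rewards, [1, 6, 7] bound the error of approximations of this kind, and Fehr et al. [13] use Lipschitz approximations instead. Papadimitriou and Tsitsiklis [14] encoded alternation in POMDPs that grow with the instance, whereas here one POMDP must be correct at every precision. Anderson and Montúfar [15] study a different object, the set of value vectors of a given POMDP over its policy polytope.

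Several ingredients are borrowed. Paying a declared supporting hyperplane is the principle of proper scoring rules [16]. Culik and Karhumäki [11] compute real functions, including polynomials, from digit streams with weighted automata. The checking game draws on rational proofs [17] and finite-state verifiers [18]. Comparing words through their numerical values is classical for probabilistic automata [19]. Lemma 4.3 combines Turakainen's passage from weighted to stochastic automata [20] with an invariant polytope argument in the style of [21].

The constants in our constructions are very large, and we claim no practical speed-up. Finding a small realization of the function used in Appendix E would make Theorem 4.4 usable with existing solvers. It also remains open whether depth $O(k)$, with an arbitrary constant, suffices in Theorem 3.2(ii).

## Appendix

### A Proof of Theorem 3.2(i)

The value function is a supremum of linear functions with coefficients bounded by $K=\|r\|_\infty/(1-\gamma)$. It is therefore convex and Lipschitz.

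Choose $H=O(k)$ so that the horizon-$H$ value $V_H$ is within $2^{-k-2}$ of $f$. Extended homogeneously to nonnegative row vectors, the finite-horizon values satisfy $V_0=0$ and

$$V_h(v)=\max_a\Big[v\cdot r^a+\sum_oV_{h-1}(\gamma\,vP^{a,o})\Big].$$

Unfold $V_H(b)$ into a binary formula over $\max$ and $+$ of height $O(k)$. Its leaves are $0$ or of the form $\gamma^jbP^{a_1,o_1}\cdots P^{a_j,o_j}r^a$. Every subformula has absolute value at most $K$. Divide the leaves by a fixed $2^c\ge\max(K,1)$, so that each node $\nu$ has a value $x_\nu\in[-1,1]$.

**Approximations.** Define integers $N(\nu,q)$ for $q\ge0$ as follows. Put $N(\nu,0)=0$. For $q\ge1$, put $N(\nu,q)=\lfloor2^qx_\nu\rfloor$ at a leaf. At a node with children $\nu',\nu''$ and operation $\circ$, put

$$N(\nu,q)=\Big\lfloor\frac{N(\nu',q+2)\circ N(\nu'',q+2)}4+\frac12\Big\rfloor.$$

By induction $|N(\nu,q)-2^qx_\nu|\le1$, since the children contribute an error of at most $2/4$ and the rounding at most $1/2$. Hence

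$$|N(\nu,q)-2N(\nu,q-1)|\le3,\qquad|N(\nu,q+2)-4N(\nu,q)|\le5.\tag{4}$$

Let $\bar N$ be the residue of $N$ modulo 16. Both differences in Eq. 4 are determined by these residues. Let $D(\nu,q)$ be $N(\nu',q)-N(\nu'',q)$ clipped to $[-6,6]$, so that $D(\nu,0)=0$.

**Two local rules.** For an internal node and $q\ge1$:

1. $D(\nu,q)$ is determined by $D(\nu,q-1)$ and the children's residues at $q-1$ and $q$. Indeed, the unclipped difference doubles and then changes by a known amount of size at most 6. Once its size is at least 6, it remains so and keeps its sign.
2. $\bar N(\nu,q)$ is determined by $D(\nu,q+2)$ and the children's residues at $q$ and $q+2$. Indeed, Eq. 4 gives each child's $N(\cdot,q+2)$ modulo 64, and $D(\nu,q+2)$ tells which is larger.

**The machine.** To verify a claimed value of $\bar N$ or $D$, the machine guesses the five values used by the relevant rule, checks the rule in its finite control, and universally selects one of the five to verify next. It stores the path to $\nu$ on one tape, and $q$ and the remaining horizon in unary on others. The formula repeats a fixed pattern, so each round takes constant time.

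If $\nu$ has height $h$, give $\bar N(\nu,q)$ the rank $4h+q$ and $D(\nu,q)$ the rank $4h+q-3$. Both rules strictly decrease the rank. Starting from the root with $q=O(k)$, the machine thus reaches $q=0$ or a leaf in $O(k)$ rounds.

At a leaf, the residue is computable in polylogarithmic space from $b$, the path and $q$. By (P1), verifying it takes polylogarithmic time and ends with one assertion about these data. An assertion about a work tape is checked by walking along it in time $O(k)$.

Finally let $q^*=k+c+2$. By Eq. 4, the residues of the root for $q\le q^*$ give the signed digits $N(\text{root},q)-2N(\text{root},q-1)$. An iterated sum then gives $N(\text{root},q^*)$. Rounding a quarter of this number yields an integer within $\frac12+\frac14+\frac14$ of $2^kf(b)$. By (P1) and (P2), the total time is $O(k)$. ∎

### B Proof of Lemma 4.1

Identify $\Delta$ with $\{y\in\mathbb R^d:y\ge0,\ \sum_iy_i\le1\}$, where $d=n-1$. Let $L$ be a Lipschitz constant of $f$ for the maximum norm. Put $k=28t+k_0$, $\delta=2^{-k}$ and $h=\delta^2$, where $k_0$ is a large constant. Implied constants below depend on $f$ but not on $k$.

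**A family of hyperplanes.** Let $G$ be the set of $y\in h\mathbb Z^d$ such that $y\pm h\mathbf e_i\in\Delta$ for every unit vector $\mathbf e_i$. For $y\in G$, let $D_i^+(y)$ and $D_i^-(y)$ be the forward and backward difference quotients of $f$ with step $h$. Define

$$\ell_y(b)=f(y)+\sum_iD_i^+(y)(b_i-y_i)-\sum_i\big(D_i^+(y)-D_i^-(y)\big).$$

Any subgradient at $y$ has its $i$-th coordinate between $D_i^-(y)$ and $D_i^+(y)$. Since $|b_i-y_i|\le1$, it follows that $\ell_y\le f$ on $\Delta$.

Given $b$, move it a fraction $3n^2\delta$ of the way to the simplex center. All points within $2\delta$ of the result lie in $\Delta$. So $G$ contains a cube of grid points, with $2^k$ points per side, within distance $O(\delta)$ of $b$.

Along each line of this cube in direction $i$, the nonnegative numbers $D_i^+-D_i^-$ telescope to at most $2L$. By averaging, some $y$ in the cube has $\sum_i(D_i^+(y)-D_i^-(y))\le2dL\delta$. For this point, $\ell_y(b)\ge f(b)-O(\delta)$.

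Now replace each value of $f$ in $\ell_y$ with $2^{-3k}F(3k,\cdot)$. This changes $\ell_y$ by $O(\delta^3/h)=O(\delta)$ on $\Delta$. Write the resulting affine function as $\beta_y\cdot b$, with $\beta_y\in\mathbb Q^{\mathcal S}$. These vectors are uniformly bounded, and

$$\Big|\max_{y\in G}\beta_y\cdot b-f(b)\Big|\le C_1\delta\qquad\text{for all }b\in\Delta.\tag{5}$$

**Certificates.** Suppose that $e(\alpha)\le0$. By Eq. 5 and the minimax theorem, some convex combination of the $\beta_y$ is coordinatewise at least $\alpha-C_1\delta\mathbf1$. By Carathéodory's theorem, $n+1$ vectors suffice. Rounding the weights to nonnegative multiples $\theta_j$ of $\delta$ that sum to one gives

$$\sum_{j=0}^n\theta_j\beta_{y_j}\ge\alpha-C_2\delta\mathbf1.\tag{6}$$

Conversely, Eqs. 5 and 6 imply $e(\alpha)\le(C_1+C_2)\delta$. This is at most $B^{-t}$ when $k_0$ is large.

The points $y_j$ and weights $\theta_j$ occupy $O(t)$ bits, so they fit in $t$ letters of a fixed alphabet $Z$. Let $(x,z)\in R$ when $z$ encodes valid points and weights satisfying Eq. 6 for $\alpha=\alpha(x)$.

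This test takes polylogarithmic space given $x$, $z$ and a constant number of values $F(3k,\cdot)$. The arguments of those values are themselves computable from $z$ in polylogarithmic space. By (P1) and (P2), the alternating time is at most $3k/90+\operatorname{polylog}t=28t/30+o(t)$. ∎

### C Proof of Lemma 4.2

**Available tests.** A *projection* maps each letter of $\Sigma$ to one letter of another alphabet or erases it. For a projection to $\{0,1\}$, the length and the binary value of the projected word are updated affinely by each new letter. Both are therefore rational series bounded by $2^{|w|}$. We call them *counters*.

Equality of two projections, over any alphabet, amounts to finitely many equations between counters. One compares the lengths and, for each letter, the binary values of the words indicating its positions.

Given a regular language and finitely many equations between counters, let $p$ be the indicator of the complement of the language plus the squared differences of the two sides of each equation. Then $p$ is a rational series with nonnegative integer values, it is $O(4^{|w|})$, and it vanishes exactly when all conditions hold. The alphabet sizes affect only the implied constant.

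**Two machines.** Let $M_1$ decide $R$. Let $\mathcal L$ be the set of words $xzy$ with $|x|=|z|=|y|$ in which $y$ lists the instructions along an accepting path of $M_1$ on $xz$, padded with blanks.

This language is decidable in logarithmic space. Head positions are partial sums of the listed moves, and a cell holds either its initial symbol or the last symbol written there. By (P1), a machine $M_2$ decides $\mathcal L$ in polylogarithmic time. At a quadratic cost in time, we may give $M_2$ a single tape with several tracks, with a dedicated track for the input length and one for the asserted position. We may also assume that it accepts only through assertions, since it can guess and assert the first input letter.

**The conditions.** Each action carries a label from a finite set that indicates its role. We require the history to consist of five phases.

1. An opening, whose actions form a word $x\in X^t$.
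2. A word $z\in Z^t$.
3. A word $y$ of length $t$, made of instructions of $M_1$ followed by blanks. Each universal choice must be the one named by the coin tossed just before it.
4. A word of length $t$, made of blocks $(c_0,c_0')\#\cdots(c_m,c_m')\#$ followed by blanks. A block writes two configurations of $M_2$, padded to equal length, one above the other. We require that:
   - $c_0$ is an initial configuration whose numeral equals the total length of phases 1–3;
   - $c_i'$ is a successor of $c_i$ and, if $c_i$ is universal, the one named by the coin tossed just before the block;
   - $c_0'\#\cdots c_{m-1}'\#=c_1\#\cdots c_m\#$;
   - $c_m'$ asserts that some position $j$ holds some letter $\sigma$.
5. A copy of $xzy$ in which a nonempty initial segment is underlined. The segment has length $j$ and ends with $\sigma$. The last action of this phase is the only closing action of the history.

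The labels also distinguish the first and last blocks. Their correct placement, the successor relation within a block, agreement with the coins, and the comparison with $\sigma$ are regular conditions. All remaining requirements compare lengths, numerals or projections, so they are equations between counters. Let $p$ be the resulting series. The phases have total length $7t$, which proves (a).

**Proof of (b) and (c).** Choose $t_0$ so that, for $t\ge t_0$, every path of $M_1$ fits in phase 3 and every path of $M_2$ fits in phase 4. First let $t\ge t_0$.

If $x$ is certified, the agent writes a certificate and follows a winning strategy for $M_1$. This gives $xzy\in\mathcal L$. It then follows a winning strategy for $M_2$, which ends in a true assertion, and it completes the copy. This proves (b).

Suppose now that the opening does not spell a certified word. If the agent breaks the format, any coins give $p\ge1$. Otherwise, whatever $z$ it writes, the initial configuration of $M_1$ on $xz$ is losing. Both successors of a losing existential configuration are losing. At a losing universal configuration, choose the coin to name a losing successor. This is possible because the coin is tossed after the input and the configuration have been fixed.

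If the conditions on phase 3 hold, we thus have $xzy\notin\mathcal L$. Choose the coins in the same way for $M_2$. If the conditions on phase 4 hold, the final assertion is false, so some condition on phase 5 fails. This proves (c).

For $t<t_0$, redefine $p$ on the finitely many words of length $7t$ with an opening of length $t$. Set it to $0$ if the opening spells a certified word and the last action is the only closing one, and to $1$ otherwise. This preserves rationality, the growth bound and (a), and it gives (b) and (c). ∎

### D Proof of Lemma 4.3

Take $\gamma=3/4$. For $s\in\mathcal S$ and a word $u$, define the series $h_{s,u}(w)=\gamma^{-|u|}g_s(uw)$. Because each $g_s$ is given by fixed matrices, these series span a finite-dimensional space over $\mathbb Q$. Choose a basis among them.

The coordinates of a series in this basis are fixed linear combinations of its values at finitely many words. Hence the coordinates of $h_{s,u}$ are $O((2/3)^{|u|})$. Choose $\ell\ge1$, larger than the lengths of the words used in the basis, so that these coordinates have 1-norm at most one whenever $|u|=\ell$.

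The hidden states are the triples $q=(\pm,s,u)$ with $|u|<\ell$, and a sink. Attach the series $h_q=\pm h_{s,u}$ to each triple, and the zero series to the sink. Identify $s$ with $(+,s,\text{empty word})$.

For every state $q$ and letter $\sigma$, there are rational probabilities $T_\sigma(q,q')$ such that

$$\gamma^{-1}h_q(\sigma w)=\sum_{q'}T_\sigma(q,q')\,h_{q'}(w)\qquad\text{for all }w.\tag{7}$$

If $|u\sigma|<\ell$, move to $(\pm,s,u\sigma)$. If $|u\sigma|=\ell$, move to the suitably signed basis states with probabilities equal to the absolute coordinates, and send the remaining mass to the sink. The sink is absorbing.

When the agent plays $a$, the POMDP pays $\frac12[h_q((a,0))+h_q((a,1))]$. It then shows a fair coin $o$ and moves according to $T_{(a,o)}$. Its policies are exactly those of the coin game.

Given the initial state $s$ and the history $u$ of the first $m$ steps, Eq. 7 shows by induction that the expected attached series is $h_{s,u}$. The expected discounted reward of step $m+1$ is therefore $E[g_s(w_{\le m+1})]$. Summing over $m$ gives Eq. 3. ∎

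### E Proof of Theorem 4.4

**One fixed realizable function.** On $[0,1]^2$, with $0\ln0=0$, let

$$\Phi(u,v)=\max\{v^2(3+u\ln u),\ 3v^2-u\}.$$

In the interior, the Hessian of the first term has a positive diagonal and determinant

$$\frac{2v^2}{u}\big[3+u\ln u-2u(1+\ln u)^2\big].$$

This is positive, because $u\ln u\ge-1/e$ and $u(1+\ln u)^2\le1$. Hence $\Phi$ is convex.

The first term attains the maximum when $u=0$ or $v^2\ln u\ge-1$. At interior points of this region, its partial derivatives are bounded by 1 and 6. The same bounds hold for the second term everywhere. Since $\Phi$ is continuous, it is Lipschitz. By (P1), it is computable in polylogarithmic space.

By Corollary 3.3, a fixed POMDP $\mathcal E$ with discount $1/2$ and four entry states $(\xi,\zeta)\in\{0,1\}^2$ has value $\Phi(\Pr(\xi=1),\Pr(\zeta=1))$. Adding a sink changes its discount to $\gamma'$.

**Parameters.** Put $\mu=(1+\gamma/\gamma')/2$ and $\bar\gamma=\gamma/\mu^2$. Then $\mu<1$ and $\bar\gamma<\gamma'$. Let $\eta$ be the least positive entry of $b_0$ and of the matrices $P^{a,o}$. Put $v_t=\eta(1-\mu)\mu^t$.

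Every positive coordinate of a belief $b_t$ reachable at time $t$ is at least $\eta^{t+1}$, since its numerator in Bayes' formula contains the probability of one state path. Moreover $(t+1)\mu^{2t}\le1/(1-\mu)$ and $\ln(1/\eta)\le1/\eta$, so $v_t^2(t+1)\ln(1/\eta)\le1$. Therefore

$$\Phi(b_t(i),v_t)=v_t^2\big(3+b_t(i)\ln b_t(i)\big)\qquad\text{for all }i\in\mathcal S.\tag{8}$$

**The POMDP.** Add to the state two unobserved bits $\zeta$ and $\zeta'$, independent of the original process. The first starts at 1 with probability $v_0$ and stays at 1 with probability $\mu$ per step. The second starts at 1 and stays at 1 with probability $\mu^2$ per step. The value 0 is absorbing for both.

Playing $a$ in $(s,\zeta,\zeta')$ pays $\zeta'(r(s,a)-3\lambda n)$. With probability $\bar\gamma/\gamma'$ the process continues normally. Otherwise, a uniform $i\in\mathcal S$ is drawn and announced, and the process enters $\mathcal E$ in state $(\mathbf1[s=i],\zeta)$. All rewards of $\mathcal E$ are multiplied by

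$$\kappa=\frac{\lambda n}{v_0^2(\gamma'-\bar\gamma)}.$$

Actions belonging to the other phase act as a fixed default. There are $4n$ ordinary states, $4n$ copies of the entry states that emit the announcement of $i$, and a constant number of others. This gives the stated sizes, and all data are computable in polynomial time.

**The value.** Follow $\pi$ until the interruption and play optimally afterwards. Time $t$ is reached without interruption with probability $(\bar\gamma/\gamma')^t$, independently of the original process. Since $\bar\gamma\mu^2=\gamma$, the ordinary payment at time $t$ contributes

$$\gamma^tE_\pi\big[b_t\cdot r^{a_t}-3\lambda n\big].$$

By Eq. 8, an interruption at that step contributes

$$\bar\gamma^t(\gamma'-\bar\gamma)\,\frac\kappa n\,E_\pi\Big[\sum_i\Phi(b_t(i),v_t)\Big]=\gamma^t\lambda\,E_\pi\Big[3n+\sum_ib_t(i)\ln b_t(i)\Big].$$

The two contributions add up to $\gamma^tE_\pi[\rho(b_t,a_t)]$. Summing over $t$ gives $J^\pi(b_0)$. ∎
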